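# The Worst-Case Value of Outcome Models and External Data for Estimating Heterogeneous Treatment Effects in Randomized Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

External data can sharpen estimates of the conditional average treatment effect (CATE) in a trial by improving the outcome models in a pseudo-outcome regression. The QR-learner of Karlsson et al. (2026) fits these models by weighted least squares, and its authors ask whether tighter bounds or more direct objectives exist. We answer this for a known propensity score bounded away from zero and one, and for bounded, correctly specified CATE classes with entropy of order $t^{-\gamma}$, $\gamma\ne2$, and a matching richness property. Our rates are worst-case over covariate distributions and hold up to an additive term $(\log n)^3n^{-\min(1,2/\gamma)}$, where $n$ is the trial size.

If the outcome residuals are bounded and have mean square $L$, the minimax risk has order $(L^{\min(\gamma/2,1)}/n)^{2/(2+\gamma)}$. For a monotone CATE, dividing the outcome loss by $K$ is therefore worth only a $\sqrt K$-fold larger trial. More generally, an explicit functional of the residual distribution determines the minimax risk within a factor $\log n$, and within a constant for a class of regression trees. For $\gamma<2$ and finite outcome model classes, we also determine the worst-case value of external controls within a logarithmic factor. Finally, we give an example with perfectly aligned external data in which minimizing the QR-learner's objective increases the CATE risk by a power of $n$.

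## 1 INTRODUCTION

Randomization allows a trial to use predictions from any source without relying on their validity. One subtracts a predicted outcome from each observed outcome, forms a pseudo-outcome, and regresses it on covariates. The regression targets the CATE whatever the predictions are, and good predictions make it less noisy.

Karlsson et al. (2026) build the QR-learner on this principle. Their Lemma 1 bounds the variance of a CATE model selection criterion in terms of the outcome models' mean squared error, multiplied by a supremum over covariates. Their first stage minimizes that mean squared error using trial and external data. They leave open when the bound can be tightened and whether the CATE error can be targeted more directly.

We show that, for nonparametric CATE classes, the answer depends on how the outcome loss is distributed over the population. Residuals concentrated in a small subgroup can do much more damage than evenly spread residuals with the same mean square. The trial then has few observations, all noisy, from a subgroup in which the CATE may still be complex. No second stage avoids this cost, and we compute it.

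**Contributions** We consider known propensity scores and bounded, correctly specified CATE classes with complexity exponent $\gamma\neq2$ (Conditions 1–3). Rates are worst-case over covariate distributions and hold up to the additive term above.

- We bound the CATE risk by a functional $\Psi_n$ of the residual distribution. No estimator improves this bound by more than a factor $\log n$, or by more than a constant for a class of trees (Sections 4.1–4.2).
- We obtain the exact order of the risk when only the mean square of bounded residuals is controlled. Outcome loss and trial size trade one for one if $\gamma>2$, and at the fractional power $\gamma/2$ if $\gamma<2$ (Section 4.2).
- For $\gamma<2$, we give bounds in terms of both sample sizes. With small noise level $\sigma$ and $e^D$ candidate outcome models, about $D\sigma^{-4/\gamma}$ external controls are needed in the worst case to perform as if the outcome model were known. Only $D\sigma^{-2}$ are needed to bring the outcome loss to order $\sigma^2$ (Section 4.3).
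- For $\gamma<2$, bounded outcomes and finitely many candidates, we analyze a first stage that minimizes $\Psi_n$ (Section 4.4). In an example, it beats the QR-learner's objective by a factor of order $n^{2/15}$ (Section 5).

## 2 RELATED WORKS

Fitting outcome models to reduce the variance of an effect estimator goes back to Rubin and van der Laan (2008) and Cao et al. (2009). Asiaee et al. (2023), Karlsson et al. (2026) and Jung and Yang (2026) develop CATE learners that use external data for this purpose. We ask how much any learner can obtain from a given level of outcome accuracy.

Orthogonal learning theory controls the bias caused by nuisance estimation (Foster and Syrgkanis, 2023; Kennedy, 2023). That bias vanishes when the propensity score is known, and we study the cost that remains. Minimax CATE rates under smoothness assumptions are given by Gao and Han (2020), Kennedy et al. (2024) and Liu and Neykov (2026). Like Balakrishnan et al. (2023), we instead index the problem by the accuracy of a supplied nuisance model.

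The closest mathematical results concern regression.

- The optimistic rates of Srebro et al. (2010) give $\sqrt{L/n}$ for bounded data and $\gamma<2$, up to logarithms. Under correct specification we replace this by the sharp rate $(nL)^{\gamma/(2+\gamma)}/n$.
- Han and Wellner (2019) study least squares with errors independent of the covariates, and Kuchibhotla and Patra (2022) assume bounded conditional variance. Both assumptions exclude the worst cases here, or else lose the dependence on $L$.
- Li and Neykov (2026) give a two-point example in which an unconditional second moment does not preserve the usual minimax rate. We determine the rate that replaces it, for general constraints on the residual distribution.
- Baraud and Maillard (2025) allow heteroscedastic errors but measure risk in absolute loss.

Several ingredients of our proofs are borrowed. The upper bound combines offset symmetrization (Liang et al., 2015) with the ordering of multipliers used in multiplier inequalities (see Han and Wellner, 2019). Placing a hard problem on a rare subgroup is a classical device (Devroye and Lugosi, 1995). So is making a rough regression function imitate noise (Robins and Ritov, 1997).

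## 3 PROBLEM SETTING

**Notation** Let $A\in\{0,1\}$ be the treatment, $Y$ the outcome, and $S=1$ indicate the trial. The covariates $X=(V,U)$ consist of effect modifiers $V$ and further real-valued baseline covariates $U$. The upper bounds allow $V=X$. Expectations refer to the trial population unless stated otherwise, and $\|f\|^2=\mathbb E[f(X)^2]$. The CATE $\tau(V)=\mathbb E[Y^1-Y^0\mid X]$ belongs to a known class $\mathcal F$.

Constants $c,C>0$ depend only on the constants in Conditions 1–3, and on $q$ in Corollary 1(b). We write $\asymp$ for equality up to such constants. We assume that minimizers exist and suprema are measurable.

**Study design and data structure** The second stage uses $n\ge3$ i.i.d. trial observations and outcome models $\eta=(h_0,h_1)$ fitted on independent data. With residual $R=Y-h_A(X)$, the pseudo-outcome is
$$
\psi=\frac{A-e(X)}{e(X)(1-e(X))}\,R+h_1(X)-h_0(X).
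$$
The second stage of the QR-learner is
$$
\hat\tau\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n(\psi_i-f(V_i))^2. \tag{1}
$$
We condition on $\eta$. By convexity of the loss, upper bounds for single folds extend to cross-fitted averages.

### 3.1 Conditions on the Trial and the CATE Class

**Condition 1** (Randomized trial). *Consistency and conditional exchangeability hold in the trial. The propensity score is known and satisfies $e_0\le e(X)\le1-e_0$ for some $e_0>0$.*

**Condition 2** (Entropy). *Functions in $\mathcal F$ take values in $[-1,1]$. For some $\gamma>0$ with $\gamma\ne2$, the covering numbers satisfy $\log\mathcal N(t,\mathcal F,L_2(Q))\le K_0t^{-\gamma}$ for all $t>0$ and all finitely supported probability measures $Q$.*

**Condition 3** (Richness). *There is $c_0>0$ with the following property. For every $m\ge1$ and $0<b\le c_0m^{-1/\gamma}$, there are distinct points $v_1,\dots,v_m$ and functions $f_\omega\in\mathcal F$, $\omega\in\{0,1\}^m$, with $f_\omega(v_i)=f_0(v_i)+b\,\omega_i$.*

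Condition 1 gives $\mathbb E[\psi\mid X]=\tau(V)$. Condition 3 is used only for lower bounds. Conditions 2 and 3 hold with $\gamma=d/s$ for Hölder balls of smoothness $s\neq d/2$ on $[0,1]^d$. They hold with $\gamma=1$ for monotone functions from $[0,1]$ to $[-1,1]$, and for those of total variation at most one (see van der Vaart and Wellner, 1996, Section 2.7, for the entropy bounds).

They also hold for the following class of regression trees with decaying leaf values (Appendix A.7):
$$
\mathcal T_\gamma=\Big\{\sum_{k=1}^K\beta_k\mathbf 1_{E_k}:\ K\ge1,\ E_k\subset[0,1]\text{ disjoint intervals},\ |\beta_k|\le k^{-1/\gamma}\Big\}.
$$
Throughout,
$$
\kappa=\frac2{2+\gamma},\qquad \rho_n=(\log n)^3\,n^{-\min(1,2/\gamma)} .
$$
The usual rate for such a class is $n^{-\kappa}$, and $\rho_n=o(n^{-\kappa})$. Note that $\gamma\kappa/2=1-\kappa$.

## 4 THE VALUE OF AN OUTCOME MODEL

### 4.1 A Risk Bound from the Residual Profile

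Let $r$ be the nonincreasing quantile function of $|R|$. The *residual profile* of $\eta$ is, for $0<u\le 1$,
$$
\Phi_\eta(u)=\int_0^ur(v)^2\,dv=\inf_{y\ge0}\big\{uy+\mathbb E(R^2-y)_+\big\}=\int_0^\infty\min\{u,\Pr(R^2>y)\}\,dy. \tag{2}
$$
The second expression is the variational formula of Rockafellar and Uryasev (2002). The profile is the loss carried by the worst-predicted fraction $u$ of the population. The QR-learner's objective records only its endpoint: it equals $2\Phi_\eta(1)$ when $e\equiv1/2$, and has order $\Phi_\eta(1)$ under Condition 1.

We call any concave nondecreasing $\Phi$ on $[0,1]$ with $\Phi(0)=0<\Phi(1)<\infty$ a *profile*. For a profile, the function $G(u)=\Phi(u)/(nu^2)$ is decreasing. Define
$$
\Psi_n(\Phi)=\int_0^1\min\{1,G(u)\}^\kappa\,du,\qquad
\Psi_n^-(\Phi)=\sup_{0<u\le1}u\min\{1,G(u)\}^\kappa .
$$
The integrand is nonincreasing and at most $\min\{1,\Psi_n^-/u\}$, so
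$$
\Psi_n^-\le\Psi_n\le n^{-1}+\Psi_n^-\log n. \tag{3}
$$
The functional $\Psi_n$ is monotone and subadditive in $\Phi$, because $x\mapsto\min(1,x)^\kappa$ is nondecreasing, concave and zero at zero.

**Theorem 1.** *Assume Conditions 1 and 2, and let $\Phi_\eta\le\Phi$ for a profile $\Phi$. If $\gamma<2$, let $\hat\tau$ be given by (1). If $\gamma>2$, restrict (1) to a minimal net of $\mathcal F$ with radius $(\Phi(1)/n)^{1/(2+\gamma)}$ in the empirical $L_2$ norm. Then*
$$
\mathbb E\|\hat\tau-\tau\|^2\le C\{\Psi_n(\Phi)+\rho_n\}.
$$

The proof is in Appendix A.1. The residuals may be unbounded and may depend on the covariates in any way. For $\gamma<2$, the estimator is the unchanged second stage of the QR-learner and needs no knowledge of $\Phi$.

### 4.2 A Lower Bound for Every Learner

Let $\mathcal M_n(\mathcal F,\Phi)=\inf_{\hat\tau}\sup\mathbb E\|\hat\tau-\tau\|^2$. The supremum is over trial laws with $e\equiv1/2$ and $\tau\in\mathcal F$, outcome models with $\Phi_\eta\le\Phi$, and external populations. The estimator may use $\eta$, the raw trial data, and any number of external observations.

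**Theorem 2.** *Let $\Phi$ be any profile.*

*(i) Under Condition 3, $\mathcal M_n(\mathcal F,\Phi)\ge c\Psi_n^-(\Phi)-C\rho_n$. If $\gamma>2$, the same holds with $\Psi_n$ in place of $\Psi_n^-$.*

*(ii) If $\gamma<2$, then $\mathcal M_n(\mathcal T_\gamma,\Phi)\ge c\Psi_n(\Phi)-C/n$, even if $V$ is known to be uniform on $[0,1]$.*

The proof is in Appendix A.2. The external population used there is unconfounded, has the trial's covariate and control outcome distributions, and has $\eta$ as its exact regression functions. Only its treatment effect differs from the trial's.

Apart from $\rho_n$, Theorem 1 is thus sharp within a factor $\log n$ for every class satisfying Conditions 2 and 3, by (3). For the trees, it is sharp within a constant for every profile. The logarithmic gap also closes for every class in the next two cases (see Appendix A.3).

**Corollary 1.** *Assume Conditions 1–3.*

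*(a) Let $0<L\le1$. The minimax risk $\mathcal M$ under the constraints $|R|\le1$ and $\mathbb ER^2\le L$ satisfies*
$$
\mathcal M+\rho_n\asymp\Big(\frac{L^{\min(\gamma/2,\,1)}}n\Big)^{\kappa}+\rho_n .
$$

*(b) Let $\gamma<2$, $q\ge2$ and $q\ne4/\gamma$. The minimax risk under the constraint $\mathbb E|R|^q\le1$ has order $n^{-\min\{\kappa,\;q/(q+2)\}}$.*

Part (a) gives the exchange rate between the QR-learner's objective and trial size. While the rate exceeds $\rho_n$, dividing $L$ by $K$ has the same effect on its order as multiplying $n$ by the following factor.

| CATE class | Factor |
|---|---|
| Hölder, $s<d/2$ | $K$ |
| Hölder, $s>d/2$ | $K^{d/(2s)}$ |
| Monotone or bounded variation | $\sqrt K$ |

Part (b) shows that the usual rate is guaranteed with more than $4/\gamma$ moments and lost with fewer. If only the mean squared error is bounded, the minimax risk has order $n^{-1/2}$ for every $\gamma<2$.

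### 4.3 How Many External Observations Are Needed

The residuals in Theorem 2 are noise. We next show that the same exponent arises when large residuals come from estimating the outcome model, so that external data can remove them.

Let $\mathcal H$ be a known set of at most $e^D$ functions of $X$ with values in $[-1,1]$. Consider all trials with $e\equiv1/2$ and
$$
Y=\mu(X)+A\tau(V)+\varepsilon,\qquad \mu\in\mathcal H,\quad \tau\in\mathcal F,\quad \mathbb E[\varepsilon\mid X,A]=0,\quad|\varepsilon|\le\sigma. \tag{4}
$$
In addition to the $n$ trial observations, we observe $N$ independent external controls from the trial's law of $(X,Y)$ given $A=0$. Put
$$
\Gamma(x)=\Big(\frac{\sigma^2+\min(1,x)^{\gamma/2}}n\Big)^\kappa .
$$

**Theorem 3.** *Assume Conditions 1–3 with $\gamma<2$. Let $N\ge n$, $D\ge1$ and $1/n\le\sigma\le1$.*

*(i) For every $\mathcal H$, some estimator has risk at most $C\{\Gamma(D/N)+\rho_n\}$ throughout model (4). Its risk remains at most $Cn^{-\kappa}$ if the external population is replaced by an arbitrary one.*

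*(ii) For some $\mathcal H$, every estimator has worst-case risk at least $c\,\Gamma\big(D/(N\log N)\big)-C/n$ in model (4).*

The proof is in Appendix A.4. Suppose that $\sigma$ is small and that $(\sigma^2/n)^\kappa$, the rate with $\mu$ known, exceeds $\rho_n$. To attain this rate, $N\ge D\sigma^{-4/\gamma}$ is sufficient. For the worst $\mathcal H$, $N\log N\ge cD\sigma^{-4/\gamma}$ is necessary.

The control outcome loss already has order $\sigma^2$ when $N\ge D\sigma^{-2}$. External data can therefore keep improving the CATE rate long after that loss has stopped improving in order.

### 4.4 A Direct First-Stage Objective

Theorems 1 and 2 suggest choosing $\eta$ to minimize $\Psi_n(\Phi_\eta)$. Suppose the first stage has $N\ge3$ i.i.d. observations, independent of the second-stage sample. Suppose also that known weights $0\le w_i\le W$ reproduce trial expectations, meaning that $\mathbb E[w_if(X_i,A_i,Y_i)]=\mathbb E[f\mid S=1]$ for all bounded $f$.

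Held-out trial data satisfy this with $w=1$. Under external ignorability and transportability, pooled data satisfy it with $w=\Pr(S=1\mid X,A)/\Pr(S=1)$, as in Theorem 2 of Karlsson et al. (2026).

With $R_i=Y_i-h_{A_i}(X_i)$, define
$$
\hat\Phi_\eta(u)=\int_0^\infty\min\Big\{u,\frac1N\sum_{i=1}^Nw_i\mathbf 1(R_i^2>y)\Big\}dy,\qquad
\hat\eta\in\arg\min_\eta\Psi_n(\hat\Phi_\eta).
$$

**Theorem 4.** *Assume Conditions 1 and 2 with $\gamma<2$, and $|Y|\le1$. Let $\eta$ range over $M$ fixed pairs of functions with values in $[-1,1]$, and put $\delta=W\log(MNn)/N$. Then estimator (1), computed with $\hat\eta$, satisfies*
$$
\mathbb E\|\hat\tau-\tau\|^2\le C\Big\{\min_\eta\Psi_n(\Phi_\eta)+\big(\delta^{\gamma/2}/n\big)^\kappa+\rho_n\Big\}.
$$

The proof is in Appendix A.5.

**Remark 1.** The candidates may be fitted on independent, arbitrarily misaligned data and then compared on $N=n$ held-out trial observations. If $M\le n$, the middle term is at most $C\rho_n$.

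## 5 CASE STUDY: A BETTER OUTCOME MODEL THAT GIVES A WORSE CATE

The following example is analytical. Let $\mathcal F$ consist of the functions from $[0,1]$ to $[-1,1]$ with total variation at most one, and let $n^{-1/5}\le\sigma\le1/2$. Let $X=(V,Z,Z')$ have independent components, where $V$ is uniform on $[0,1]$ and $Z,Z'$ have density $\cos^2(\pi z/2)$ on $[-1,1]$. Take $e\equiv1/2$ and
$$
Y=\sigma Z'+A\tau(V),\qquad \tau\in\mathcal F,\quad\sup|\tau|\le\sigma .
$$
The external population is identical to the trial population. The outcome models are the multiples of
$$
\varphi(X)=\sigma Z'-\mathbf 1(V\le\sigma^2)Z .
$$

**Theorem 5.** *In this example, the population objective of the QR-learner is minimized at $h_0=h_1=\varphi/2$. Relative to no adjustment, this halves the control loss and reduces the treated loss by the same amount. Nevertheless:*

*(i) With $\eta=(0,0)$, estimator (1) has risk at most $C(\sigma^2/n)^{2/3}$ for every such $\tau$.*

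*(ii) With $\eta=(\varphi/2,\varphi/2)$, every estimator based on $(V_i,\psi_i)_{i\le n}$, including (1), has risk at least $(\sigma/n)^{2/3}/200$ for some such $\tau$.*

The proof is in Appendix A.6. At $\sigma=n^{-1/5}$, adjustment multiplies the worst-case risk by at least $cn^{2/15}$. Least squares shrinks the small residuals of most participants and creates large residuals in a rare subgroup. Applied to these two candidates as in Remark 1, the first stage of Theorem 4 attains the rate in (i).

## 6 DISCUSSION

The variance bound of Karlsson et al. (2026) is not contradicted by these results. They show how much its objective can deliver. For $\gamma>2$, the mean squared error of the outcome models determines the order of the minimax risk, apart from $\rho_n$. For $\gamma<2$, it does not. The QR-learner's second stage is then already optimal within a logarithmic factor given the residual profile, while its first stage can lose a power of $n$.

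Several limitations remain. We do not treat $\gamma=2$, misspecified CATE classes or estimated weights. The lower bounds do not apply to finite-dimensional classes, which violate Condition 3. The general lower bounds choose the covariate distribution, and a smooth class under a regular design may gain more than they suggest. Finally, logarithmic gaps remain in Theorems 2(i) and 3, and we have not optimized constants.

## A PROOFS AND DERIVATIONS

### A.1 Proof of Theorem 1

If $G(1)\ge1$, then $\Psi_n=1$ and the loss is at most $4$. So assume $G(1)<1$. Write $\|\cdot\|_n$ for the empirical norm, $g_i=g(V_i)$, and $s_i$ for independent random signs.

We use Dudley's inequality in the following form. For a set $\Theta\subset\mathbb R^m$ containing zero,
$$
\Big(\mathbb E\sup_{\theta\in\Theta}\big|\textstyle\sum_is_i\theta_i\big|^2\Big)^{1/2}\le C\int_0^{\infty}\sqrt{\log\mathcal N(x,\Theta,\ell_2)}\,dx .
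$$

**Symmetrization.** Let $\zeta=(A-e(X))R/\{e(X)(1-e(X))\}$. Then $|\zeta|\le|R|/e_0$, and $\xi:=\psi-\tau(V)$ equals $\zeta-\mathbb E[\zeta\mid X]$. For any class of functions $g$ and any penalty determined by $X_1,\dots,X_n$,
$$
\mathbb E\sup_g\Big\{\sum_i\xi_ig_i-\mathrm{pen}(g)\Big\}\le\mathbb E\sup_g\Big\{2\sum_is_i\zeta_ig_i-\mathrm{pen}(g)\Big\}. \tag{5}
$$
Indeed, let $\zeta_i'$ be a conditionally independent copy of $\zeta_i$ given the covariates. Jensen's inequality replaces $\xi_i$ by $\zeta_i-\zeta_i'$. These differences are conditionally symmetric, so we may multiply them by $s_i$. Splitting the supremum in two, with half the penalty in each part, gives (5).

**The case $\gamma<2$.** The function $\hat g=\hat\tau-\tau$ satisfies $\sum\hat g_i^2\le2\sum\xi_i\hat g_i$, and hence $\sum\hat g_i^2\le\sum(4\xi_i\hat g_i-\hat g_i^2)$. For $I\subset\{1,\dots,n\}$, define
$$
T(I)=\mathbb E_s\sup_{g\in\mathcal F-\tau}\sum_{i\in I}(8s_i\zeta_ig_i-g_i^2).
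$$
By (5), $n\,\mathbb E\|\hat g\|_n^2\le\mathbb E\,T(\{1,\dots,n\})$. The function $T$ is subadditive over disjoint sets, and we bound it in two ways.

First, drop the quadratic term. Dudley's inequality and Condition 2, with $Q\propto\sum_{i\in I}\zeta_i^2\delta_{V_i}$, give
$$
T(I)\le C\Big(\sum_{i\in I}\zeta_i^2\Big)^{1/2}\int_0^2x^{-\gamma/2}dx\le C\Big(\sum_{i\in I}\zeta_i^2\Big)^{1/2}. \tag{6}
$$

Second, suppose $|I|\le m$ and $|\zeta_i|\le a$ on $I$. Let $\Omega(x)$ be the supremum of $\sum_{i\in I}s_i\zeta_ig_i$ over those $g$ with $\sum_{i\in I}g_i^2\le x^2$. Taking $Q$ uniform on $I$ gives $\mathbb E_s\Omega(x)^2\le Ca^2m^{\gamma/2}x^{2-\gamma}$. Set $x_0^{2+\gamma}=a^2m^{\gamma/2}$. Splitting into dyadic shells and using $(y-z)_+\le y^2/(4z)$, we obtain
$$
\begin{aligned}
T(I)&\le8\,\mathbb E_s\Omega(x_0)+\sum_{l\ge1}\mathbb E_s\big(8\Omega(2^lx_0)-4^{l-1}x_0^2\big)_+\\
&\le Cx_0^2\sum_{l\ge0}2^{-l\gamma}\le Cm\,(a^2/m)^\kappa .
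\end{aligned}\tag{7}
$$

Now rank the observations by decreasing $\zeta_i^2$, and let $\Lambda_m$ be the sum of the $m$ largest values. For all $y\ge0$ we have $\Lambda_m\le my+\sum_i(\zeta_i^2-y)_+$. Hence (2) gives
$$
\mathbb E\Lambda_m\le Cn\Phi(m/n)=Cm^2G(m/n).
$$

Let $k$ be the least positive integer with $G(k/n)\le1$. Then $k\le1+n\Psi_n$. By (6), the top $k$ observations contribute at most $C(\mathbb E\Lambda_k)^{1/2}\le Ck$ in expectation.

Partition the remaining ranks into blocks $(m,\min(2m,n)]$ with $m=2^jk<n$. On such a block, $\zeta_i^2\le\Lambda_m/m$. By (7) and Jensen's inequality, its expected contribution is at most
$$
CmG(m/n)^\kappa\le 2Cn\int_{m/(2n)}^{m/n}\min\{1,G(u)\}^\kappa du .
$$
These intervals are disjoint. Therefore $\mathbb E\|\hat\tau-\tau\|_n^2\le C(\Psi_n+1/n)$.

**The case $\gamma>2$.** Let $t=G(1)^{1/(2+\gamma)}$, and let $f^*$ be a point of the net within $t$ of $\tau$. Then
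$$
\|\hat\tau-\tau\|_n^2\le t^2+\frac2n\sum_i\xi_i(\hat\tau-f^*)(V_i).
$$
In every $L_2(Q)$, the net has entropy at most $C\max(x,t)^{-\gamma}$ at radius $x$. Apply (5) without a penalty, and then Dudley's inequality as in (6). The last term has expectation at most
$$
C\sqrt{\Phi(1)/n}\int_0^2\max(x,t)^{-\gamma/2}dx\le Ct^{1+\gamma/2}\,t^{1-\gamma/2}=Ct^2 .
$$
Since $t^2=G(1)^\kappa\le\Psi_n$, we have $\mathbb E\|\hat\tau-\tau\|_n^2\le C\Psi_n$.

**Passing to the population norm.** Let $\mathfrak R_n=\sup_{v_1,\dots,v_n}\mathbb E\sup_{f\in\mathcal F}|n^{-1}\sum_is_if(v_i)|$. Theorem 1 of Srebro et al. (2010), for squared loss with predictions and labels in $[-1,1]$, gives the following. With probability at least $1-\alpha$, every $f\in\mathcal F$ satisfies
$$
\|f-\tau\|^2\le\|f-\tau\|_n^2+C\big(\|f-\tau\|_n\sqrt x+x\big),\qquad x=(\log n)^3\mathfrak R_n^2+\frac{\log(1/\alpha)}n .
$$
The entropy integral, truncated at $n^{-1/\gamma}$ when $\gamma>2$, gives $\mathfrak R_n\le Cn^{-\min(1/2,1/\gamma)}$. Take $\alpha=1/n$ and bound the loss by $4$ on the exceptional event. This yields $\mathbb E\|\hat\tau-\tau\|^2\le2\,\mathbb E\|\hat\tau-\tau\|_n^2+C\rho_n$. ∎

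### A.2 Proof of Theorem 2

Let $Z$ have density $p_Z(z)=\cos^2(\pi z/2)$ on $[-1,1]$, let $A$ be a fair coin, and let $V,A,Z$ be independent.

**Lemma 1.** *Let $E_1,\dots,E_m$ be disjoint sets with $\Pr(V\in E_i)=w_i$, and let the function $a(\cdot)$ equal $a_i>0$ on $E_i$. Suppose $f_\omega=f_0+\sum_i\omega_ib_i\mathbf 1_{E_i}$ almost surely and*
$$
Y=Af_\omega(V)+a(V)Z/2,\qquad nw_ib_i^2\le a_i^2/20\quad\text{for all }i .
$$
*Then every possibly randomized estimator based on $n$ copies of $(V,A,Y)$ has risk at least $\sum_iw_ib_i^2/8$ on average over $\omega\in\{0,1\}^m$.*

*Proof.* This is Assouad's argument. The function $\sqrt{p_Z}$ is absolutely continuous on $\mathbb R$, and its squared derivative integrates to $\pi^2/4$. Hence
$$
\int\big(\sqrt{p_Z(z)}-\sqrt{p_Z(z-x)}\big)^2dz\le\pi^2x^2/4 .
$$
Changing $\omega_i$ amounts to a shift $x=2b_i/a_i$ on an event of probability $w_i/2$. The squared Hellinger distance between the two sample laws is thus at most $n\pi^2w_ib_i^2/(2a_i^2)<1/4$. Their total variation distance is at most $1/2$.

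For any estimate, the two losses restricted to $E_i$ sum to at least $w_ib_i^2/2$. The two restricted risks therefore sum to at least $w_ib_i^2/4$. Average over $\omega$ and sum over $i$. ∎

**One subgroup.** Fix $0<u\le1$ and $a>0$ with $a^2\le nu$. Put
$$
t=\big(a^2/(nu)\big)^{1/(2+\gamma)}\le1,\qquad m=\lceil t^{-\gamma}\rceil,\qquad b=t\min\{1/5,\;c_03^{-1/\gamma}\}.
$$
Since $m+1\le3t^{-\gamma}$, Condition 3 supplies $m+1$ points for this $b$. Give each of the first $m$ points probability $u/m$ and noise level $a$. Give the last point probability $1-u$ and noise level zero, and fix $\omega_{m+1}=0$. Then $n(u/m)b^2\le nut^{2+\gamma}/25=a^2/25$. By Lemma 1, the average risk is at least
$$
ub^2/8=c\,u\,\big(a^2/(nu)\big)^\kappa. \tag{8}
$$
In both parts below, we take $\eta=(0,f_0)$ and let the external population follow the law with $\omega=0$. Neither carries information about $\omega$.

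**Part (i).** Fix $u$ and take $a^2=\min\{\Phi(u)/u,\,nu\}$, so that $t^2=\min\{1,G(u)\}^\kappa$.

If $t\le a$, then $|R|\le b+a/2\le a$ on the subgroup and $R=0$ elsewhere. By concavity, $\Phi_\eta(v)\le a^2\min(v,u)\le\Phi(v)$. Thus (8) gives $\mathcal M_n\ge cut^2$.

If $t>a$, then $t^\gamma<1/(nu)$, and so
$$
ut^2\le u\min\{1,(nu)^{-2/\gamma}\}\le n^{-\min(1,2/\gamma)}. \tag{9}
$$
In both cases $\mathcal M_n\ge cut^2-C\rho_n$, and we take the supremum over $u$.

If $\gamma>2$, then $2\kappa<1$. Since $G(u)\le G(1)u^{-2}$, we have $\Psi_n\le C\min\{1,G(1)\}^\kappa\le C\Psi_n^-$.

**Part (ii).** We use subgroups of all dyadic sizes at once. If $G(1)>1$, replace $\Phi$ by $\Phi/G(1)$. This shrinks the model and leaves $\Psi_n=1$, so we may assume $G(1)\le1$.

Let $u_0=2^{-J}$ be the smallest dyadic number with $G(u_0)\le1$. It exists because $G(u)\ge\Phi(1)/(nu)$. Also $G(u_0)\ge G(u_0/2)/4>1/4$.

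Put $u_j=2^ju_0$, $I_0=(0,u_0]$ and $I_j=(u_{j-1},u_j]$ for $1\le j\le J$. Let $\ell_j$ be the length of $I_j$ and $d_j$ the increment of $\Phi$ over it. Define
$$
a_j^2=d_j/\ell_j,\qquad t_j=\big(a_j^2/(n\ell_j)\big)^{1/(2+\gamma)} .
$$
By concavity, $a_j$ is nonincreasing. Hence $t_j\le t_0\le1$, and $t_j\le2^{-(j-i-1)/(2+\gamma)}t_i$ for $i<j$. The variable that equals $a_j$ on $I_j$ has as its profile the linear interpolant of $\Phi$, which is at most $\Phi$.

Call $j$ *active* if $0<t_j\le a_j$. Split each active $I_j$ into $m_j=\lceil t_j^{-\gamma}\rceil$ equal intervals, with heights $b_j=c_1t_j$ and $f_0=0$. The geometric decay of $t_j$ shows that the active levels up to $j$ contain at most $Ct_j^{-\gamma}$ intervals in total. Enumerating the intervals level by level, we see that every $f_\omega$ lies in $\mathcal T_\gamma$ if $c_1\le1/5$ is small enough.

Take $V$ uniform and noise level $a_j$ on $I_j$. Then $|R|\le a_j$ on $I_j$, so $\Phi_\eta\le\Phi$. Moreover $n(\ell_j/m_j)b_j^2\le a_j^2/25$. Lemma 1 gives
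$$
\mathcal M_n\ge c\sum_{j\text{ active}}\ell_jt_j^2 .
$$
As in (9), the inactive levels satisfy $\ell_jt_j^2\le\ell_j\min\{1,(n\ell_j)^{-2/\gamma}\}$. These bounds decay geometrically on both sides of $\ell_j=1/n$, so they sum to at most $C/n$.

It remains to show that $\Psi_n\le C\sum_j\ell_jt_j^2$. We have $u_0\le4\ell_0t_0^2$. For $j\ge1$ and $u\in I_j$, we have $G(u)\le\sum_{i\le j}d_i/(n\ell_j^2)$. Since $1/2<\kappa<1$,
$$
\int_{u_0}^1G(u)^\kappa du\le\sum_i(d_i/n)^\kappa\sum_{j\ge i}\ell_j^{1-2\kappa}\le C\sum_i(d_i/n)^\kappa\ell_i^{1-2\kappa}=C\sum_i\ell_it_i^2 .\qquad∎
$$

### A.3 Proof of Corollary 1

**Part (a).** The constraints are equivalent to $\Phi_\eta(u)\le\min(u,L)$ for all $u$. For $\gamma<2$ and any $L>0$,
$$
\Psi_n(\min(\cdot,L))\le\int_0^L(nu)^{-\kappa}du+\int_L^\infty\Big(\frac L{nu^2}\Big)^\kappa du\le CL^{1-\kappa}n^{-\kappa}=C\Big(\frac{L^{\gamma/2}}n\Big)^\kappa. \tag{10}
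$$
If $L\ge1/n$, the choice $u=L$ gives $\Psi_n^-\ge L^{1-\kappa}n^{-\kappa}$. If $L<1/n$, this quantity is below $1/n$. For $\gamma>2$, we have $(L/n)^\kappa\le\Psi_n^-\le\Psi_n\le C(L/n)^\kappa$. Now apply Theorems 1 and 2(i).

**Part (b).** Hölder's inequality gives $\Phi_\eta(u)\le u^{1-2/q}$. With $u_*=n^{-q/(q+2)}$, this profile satisfies
$$
\Psi_n=u_*+n^{-\kappa}\int_{u_*}^1u^{-\kappa(1+2/q)}du\le C\max\{u_*,n^{-\kappa}\},
$$
because $\kappa(1+2/q)\ne1$. Theorem 1 gives the upper bound.

For the lower bound, use (8) with $a=u^{-1/q}$, once for $u=1$ and once for $u=u_*$. In both cases $t\le1\le a$, so $\mathbb E|R|^q\le ua^q=1$. The two bounds are $cn^{-\kappa}$ and $cu_*$. ∎

### A.4 Proof of Theorem 3

**Part (i).** We may assume $n\ge8$. Let $\hat\mu$ minimize squared error over $\mathcal H$ on the external controls. For $h\in\mathcal H$, the excess loss $(Y-h)^2-(Y-\mu)^2$ is bounded by $8$ in absolute value. It has mean $\|h-\mu\|^2$ and variance at most $16\|h-\mu\|^2$. Bernstein's inequality and a union bound give $\Pr(\|\hat\mu-\mu\|^2>x)\le e^{D-cNx}$. Thus
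$$
\mathbb E\|\hat\mu-\mu\|^2\le C\min(1,D/N).
$$

We learn the treated outcome model along with the CATE. Choose $J$ with $2^{J+1}\le n<2^{J+2}$, and take disjoint trial batches of sizes $n_j=2^j$ for $j=2,\dots,J$. Set $\hat\tau_1=0$. Compute $\hat\tau_j$ by (1) on batch $j$, with $\eta=(\hat\mu,\hat\mu+\hat\tau_{j-1})$. The estimator is $\hat\tau_J$.

The residual in batch $j$ is $\varepsilon+(\mu-\hat\mu)+A(\tau-\hat\tau_{j-1})$. By (2), its conditional profile is at most
$$
12\big\{\sigma^2u+\min(u,\|\mu-\hat\mu\|^2)+\min(u,\|\tau-\hat\tau_{j-1}\|^2)\big\}.
$$
Write $r_j=\mathbb E\|\hat\tau_j-\tau\|^2$. Theorem 1, (10) and Jensen's inequality give
$$
r_j\le C\big\{(n/n_j)^\kappa\,\Gamma(D/N)+r_{j-1}^{1-\kappa}n_j^{-\kappa}+\rho_{n_j}\big\}.
$$
By Young's inequality, the middle term contributes at most $r_{j-1}/4+C/n_j$. Hence
$$
r_j\le r_{j-1}/4+C2^{J-j}\{\Gamma(D/N)+\rho_n\}.
$$
Iterating from $r_1\le1$ proves the first claim. With arbitrary external data, the last batch still has $|R|\le5$, so Theorem 1 gives risk at most $Cn^{-\kappa}$.

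**Part (ii).** We use the polynomial construction of $k$-wise independent variables (Joffe, 1974). Choose a prime $p\in[128N^2,256N^2]$ and put $k=\lfloor D/\log p\rfloor$. Let $z_j$ be the $j/p$ quantile of $Z$ for $j=0,\dots,p-1$, with $z_0=-1$.

For each polynomial $P$ over $\mathbb F_p$ of degree less than $k$, including the zero polynomial, define
$$
h_P(X)=z_{P(U)}/2\ \text{ if }U\in\{1,\dots,p\},\qquad h_P(X)=0\ \text{ otherwise}.
$$
Let $\mathcal H$ consist of these functions. Then $|\mathcal H|\le p^k\le e^D$.

Taking $U\equiv0$ and applying (8) with $u=1$ and $a=\sigma$ gives the lower bound $c(\sigma^2/n)^\kappa$. It remains to prove the lower bound $cx^{1-\kappa}n^{-\kappa}-C/n$, where $x=\min\{1,D/(N\log N)\}$.

Put $u=\min\{1,k/(64N)\}$. If $k\ge1$, then $u\ge cx$. If $k=0$ or $u<1/n$, then $x\le C/n$ and there is nothing to prove. So assume $u\ge1/n$.

Use the one-subgroup construction with this $u$ and $a=1$. Draw $U$ uniformly from $\{1,\dots,p\}$ inside the subgroup, and set $U=0$ outside it. Draw $P$ uniformly, and let
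$$
Y=h_P(X)+Af_\omega(V)+\sigma Z',
$$
where $Z'$ is an independent copy of $Z$. For each $P$ and $\omega$, this law belongs to model (4).

Compare the mixture over $P$ with an *ideal model*, in which $h_P(X)$ is replaced by a fresh copy of $Z/2$ for each subgroup member in either sample. There are at most $2N$ observations, and three sources of discrepancy.

1. More than $k$ observations fall in the subgroup with probability at most $1/32$, by Markov's inequality.
2. Two subgroup members share a value of $U$ with probability at most $2N^2/p$.
3. Outside these two events, the values $P(U_i)$ are conditionally independent and uniform, by polynomial interpolation. Quantile coupling matches each $z_{P(U_i)}/2$ to a copy of $Z/2$ with expected distance at most $1/p$. Shifting $\sigma Z'$ by $y$ changes its law by at most $|y|/\sigma$ in total variation, because its density is unimodal with maximum $1/\sigma$. The total cost is at most $2N/(p\sigma)\le2N^2/p$.

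For each $\omega$, the two data laws are therefore within $1/32+4N^2/p\le1/16$ in total variation.

The ideal data, including the external controls, can be simulated from the data of Lemma 1 without knowing $\omega$. The average risk in the ideal model is thus at least $ub^2/8$.

Clip the estimator to $[f_0,f_0+b]$ on the subgroup, and set it to $f_0$ elsewhere. This cannot increase its loss, and makes the loss at most $ub^2$. Its average risk under the mixture is then at least
$$
ub^2/8-ub^2/16=cu^{1-\kappa}n^{-\kappa}\ge cx^{1-\kappa}n^{-\kappa}.\qquad∎
$$

### A.5 Proof of Theorem 4

Let $p_\eta(y)=\Pr(R^2>y)$, and let $\hat p_\eta(y)$ be its weighted empirical version. Both vanish for $y\ge4$. Put $y_j=4\cdot2^{-j}$ for $1\le j\le J=\lceil\log_2N\rceil$.

The variables $w_i\mathbf 1(R_i^2>y_j)$ lie in $[0,W]$, have mean $p_\eta(y_j)$, and have variance at most $Wp_\eta(y_j)$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,
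$$
|\hat p_\eta(y_j)-p_\eta(y_j)|\le p_\eta(y_j)/2+C\delta\quad\text{for all }\eta\text{ and }j .
$$
Since $p_\eta$ is nonincreasing,
$$
\Phi_\eta(u)-y_Ju\le\sum_{j=1}^Jy_j\min\{u,p_\eta(y_j)\}\le2\Phi_\eta(u),
$$
and the same holds for $\hat\Phi_\eta$ and $\hat p_\eta$. Also $y_Ju\le4\min(u,\delta)$, because $W\ge1$.

On this event, each of $\Phi_\eta$ and $\hat\Phi_\eta$ is therefore at most $C$ times the other plus $C\min(u,\delta)$. The definition of $\hat\eta$, subadditivity and (10) give
$$
\Psi_n(\Phi_{\hat\eta})\le C\min_\eta\Psi_n(\Phi_\eta)+C(\delta^{\gamma/2}/n)^\kappa .
$$
Apply Theorem 1 conditionally on the first stage. The exceptional event contributes at most $4/n$. ∎

### A.6 Proof of Theorem 5

The populations coincide and $e\equiv1/2$, so the QR-learner's weights are constant. Let $\nu=\mathrm{Var}(Z)$. In either arm, $\mathbb E[Y\varphi]=\sigma^2\nu$ and $\mathbb E[\varphi^2]=2\sigma^2\nu$. The least squares coefficient is therefore $1/2$, and each arm's loss falls by $\sigma^2\nu/2$. The unadjusted control loss is $\sigma^2\nu$.

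**Part (i).** Here $|R|\le2\sigma$, so $\Phi_\eta(u)\le4\sigma^2u$. Theorem 1 bounds the risk by $C\{(\sigma^2/n)^{2/3}+\rho_n\}$. The second term is absorbed because $(\sigma^2/n)^{2/3}\ge n^{-14/15}$.

**Part (ii).** Here
$$
\psi=2(2A-1)\big\{A\tau(V)+\mathbf 1(V\le\sigma^2)Z/2+\sigma Z'/2\big\}.
$$
Thus $(V,\psi)$ can be simulated from an observation of Lemma 1 with $a(V)=\mathbf 1(V\le\sigma^2)$.

Put $t=(n\sigma^2)^{-1/3}$, which is at most $\sigma$. Split $[0,\sigma^2]$ into $m=\lceil1/t\rceil$ equal intervals, and take $f_0=0$ and $b=t/5$. Every $f_\omega$ is bounded by $\sigma$ and has total variation at most $mb\le2/5$. Also $n(\sigma^2/m)b^2\le1/25$. Lemma 1 gives average risk at least
$$
\sigma^2t^2/200=(\sigma/n)^{2/3}/200 .\qquad∎
$$

### A.7 The Trees Satisfy Conditions 2 and 3

Condition 3 holds with $c_0=1$ and $f_0=0$.

For Condition 2, the zero function covers the class when $t\ge1$. For $t<1$, let $J$ be the least integer with $2^{-J/\gamma}\le t/2$. Because the intervals are disjoint, dropping the terms with $k\ge2^J$ costs at most $t/2$ in supremum norm.

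For $0\le j<J$, the terms with $2^j\le k<2^{j+1}$ form a step function bounded by $2^{-j/\gamma}$, with at most $2^{j+1}+1$ pieces. Step functions with $K$ pieces have VC-subgraph dimension less than $2K$. To see this, order $2K$ points by abscissa and pair consecutive ones. Each pair has a labeling that no constant function realizes, so shattering would require $K$ jumps.

A class with VC-subgraph dimension $d$ that is bounded by $B$ has entropy at most $Cd\log(2/x)$ at radius $xB$, for $0<x<1$ and every $Q$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Cover block $j$ at radius $t\,2^{j-J-1}$. Relative to its bound $2^{-j/\gamma}$, this radius is at least $2^{-(J-j)(1+1/\gamma)}$.

These radii sum to at most $t/2$. The total entropy is at most
$$
C\sum_{j<J}2^j(J-j)\le C2^J\le Ct^{-\gamma}.\qquad∎
$$
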